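# Local Repair of Convex Graph Propagation: A Dichotomy for Node-Value Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual push repairs a Friedkin–Johnsen equilibrium with work proportional to the movement of the inputs. We determine which convex extensions of the model admit repair of this kind. We allow finite, convex, shift-invariant disagreement costs, each on a bounded number of nodes and accessed through a proximal oracle. The data are polynomially bounded, and each node weight $d_i$ is at least the node's degree. If every cost is submodular, a deterministic algorithm keeps all outputs within $\tau$ of the equilibrium and handles a change of $\Delta$ at node $i$ in worst-case time $O(m^\varepsilon(1+d_i|\Delta|/\tau))$. Here $m$ is the instance size and $\varepsilon>0$ is any constant. This covers total variation, $p$-Laplacian and bounded-rank hypergraph propagation. Conversely, any one non-submodular cost, together with weighted quadratic edges, yields instances on which updates with $d_i|\Delta|\le\tau$ force every algorithm to rewrite $m^{\Omega(1)}$ outputs per update on average.

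## 1 Introduction

Many methods in graph learning smooth a signal over a fixed network. When one input is corrected or withdrawn, the cost of repairing the output should reflect the size of the correction. Anonymous (2026) study this rollback problem for the Friedkin–Johnsen (FJ) model with self-confidence $\alpha$. On unweighted graphs, residual push maintains accuracy $\tau$ at amortized cost $d_i|\Delta|/(\alpha\tau)$ for a change of $\Delta$ at a node of degree $d_i$. They show that this bound is tight for push and extend it to weighted graphs. They also treat matrix couplings, assuming that absolute residuals decay geometrically.

These arguments need a linear rule in which each push absorbs a fixed fraction of the residual. Total variation denoising has no such fraction: moving one node at a time can stall far from the solution. We therefore ask: *which propagation rules can be repaired at a cost proportional to the change in the input?*

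We consider equilibria of the form

$$z(s)=\arg\min_{z\in\mathbb R^V}\ \frac12\sum_{v\in V}d_v(z_v-s_v)^2+\sum_{e\in\mathcal E}\phi_e(z_e),\tag{1}$$

where each $\phi_e$ is a convex cost of disagreement among a few nodes. The FJ model takes $d_v$ to be the degree and $\phi_{uv}=\frac{1-\alpha}{2\alpha}(z_u-z_v)^2$.

**Our Contribution.** Under the conditions of Section 2 (bounded arity, polynomially bounded data, and weights at least the degrees), the dividing line is submodularity.

- If all costs are submodular, each update can be handled deterministically in worst-case time $O(m^\varepsilon(1+d_i|\Delta|/\tau))$, for any fixed $\varepsilon>0$ (Theorem 6.1). The costs need not be smooth, strictly convex or symmetric. On stars, no algorithm improves this bound by more than the factor $m^\varepsilon$.
- If the weighted quadratic model is extended by any non-submodular cost, every algorithm that stores its output explicitly pays a polynomial overhead (Theorem 4.1). This bound is unconditional, and it allows amortization, randomization and unlimited preprocessing.

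For the unweighted FJ model with $\alpha\ge m^{-O(1)}$, the first result replaces $1/\alpha$ by $m^\varepsilon$ and makes the bound worst-case. Push retains the better amortized bound when $\alpha$ is constant.

**Our Techniques.** Nonlinear equilibria do not superpose, but their residuals do. We treat a residual as mass to be spread, and submodularity lets us model each coupling by a small directed network. This model loses a factor in *capacity*, which can change the optimal cost by a polynomial factor. We overcome the loss with a two-outcome search. It finds either a small region whose solution lowers the remaining cost substantially, or a sizable part of the mass that is polynomially cheaper to spread. Recursing on that part has constant depth.

Background recomputation then gives worst-case time. The coordinates touched by the background jobs also tell us which stored outputs to refresh. For the lower bound, we turn any failure of submodularity into a gadget that passes on more force than it receives, and we chain logarithmically many gadgets.

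**Additional Related Work.** Push is due to Andersen et al. (2006), with dynamic versions by Zhang et al. (2016) and Zheng et al. (2022). For static PageRank, Wei and Yang (2026) avoid polynomial dependence on $1/\alpha$ at quadratic cost in the inverse error. Li et al. (2026) make that cost almost linear in expectation. Both rely on linear-system solvers. Banihashem et al. (2026) maintain propagation with nonlinear node activations under edge updates. Their model differs from (1), and their bound is polynomial in the inverse contraction gap.

Convex opinion costs appear in Bhawalkar et al. (2013). Our spreading problem is a form of flow diffusion (Fountoulakis et al., 2020; 2021; Chen et al., 2021), and bounding a region by the mass it retains is standard in that work. Static counterparts of (1) are solved by flow methods for pairwise costs (Chen et al., 2022) and for submodular set functions (Axiotis et al., 2021).

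We borrow several ideas. Order preservation and its link to nonexpansiveness are classical (Topkis, 1978; Crandall and Tartar, 1980). Our arc models and their iterative use adapt Devanur et al. (2013) and Axiotis et al. (2021). Our search uses the potential method of Chen et al. (2022) and the data structure of Chen et al. (2024). Legal moves follow the divisible sandpile (Levine and Peres, 2009). Staggered rebuilding follows Overmars and van Leeuwen (1981) and Nanongkai et al. (2017).

## 2 Preliminaries

**Notation.** Vector inequalities, the maximum $\vee$, the minimum $\wedge$ and the positive part $x^+$ are coordinatewise. We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_X$ for an indicator vector, and $\|\cdot\|$ for the Euclidean norm. Let $D=\operatorname{diag}(d)$ and $d(S)=\sum_{v\in S}d_v$.

**Model.** A *rule* is a convex function $\phi:\mathbb R^k\to[0,\infty)$ with $\phi(0)=0$ and $\phi(x+t\mathbf 1)=\phi(x)$ for all $x,t$. It is *submodular* if

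$$\phi(x\vee y)+\phi(x\wedge y)\le\phi(x)+\phi(y)\qquad\text{for all }x,y.$$

A *coupling* $e\in\mathcal E$ applies a rule $\phi_e$ to between $2$ and $r$ distinct nodes, where $r$ is a constant. Each weight $d_v$ is at least $1$ and at least the number of couplings containing $v$. Put $m=|V|+|\mathcal E|$. A *quadratic edge* of weight $w$ has rule $\frac w2(z_u-z_v)^2$.

Every rule on two nodes is submodular, including $|z_u-z_v|^p$ for $p\ge1$ and the isotonic penalty $(z_u-z_v)^+$. So is the hypergraph rule $(\max z_e-\min z_e)^p$. The trend-filtering rule $|z_a-2z_b+z_c|$ is not. A matrix coupling $(z_u-z_v)^\top W(z_u-z_v)$, viewed as a rule on scalar coordinates, is submodular exactly when $W$ is diagonal.

**Dynamic problem.** An update $(i,\Delta)$ adds $\Delta$ to $s_i$, and all inputs stay in $[-U,U]$ for some $U\ge1$. The algorithm must store an array $q$ with $\|q-z(s)\|_\infty\le\tau$ after each update. We assume $\tau\le U$, since otherwise $q=0$ suffices.

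**Computational model.** An instance is *polynomially bounded* if $U$, $1/\tau$, the weights $d_v$, and the maxima of the rules on $[-2U,2U]^e$ are all $m^{O(1)}$. Real arithmetic has unit cost. So does a *proximal oracle*, which returns the value and minimizer in

$$\phi_e^\mu(x)=\min_y\ \phi_e(y)+\frac{\|x-y\|^2}{2\mu}.$$

We fix $\varepsilon>0$, take $m$ large, and put $\omega=\lceil m^\varepsilon\rceil$. The notation $\widehat O(\cdot)$ hides a factor $m^{O(\varepsilon)}$ with an absolute constant in the exponent. Other constants may depend on $r$, $\varepsilon$ and the polynomial bounds.

## 3 Warmup: residuals without linearity

Sections 3, 5 and 6 assume submodular rules. Let $Z_e$ be the space of zero-sum vectors in $\mathbb R^e$.

**Lemma 3.1.** *We have $\|z(s)-z(s')\|_\infty\le\|s-s'\|_\infty$. In a polynomially bounded instance, the rules can be replaced by submodular rules that are $m^{O(1)}$-smooth and $m^{-O(1)}$-strongly convex on $Z_e$. This moves $z(s)$ by at most $\tau/2$ for every $s\in[-U,U]^V$. One oracle call gives the value and gradient of a new rule.*

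The algorithm works with the new rules throughout.

**Invariant.** Let $E(x)=\frac12\sum_vd_vx_v^2+\sum_e\phi_e(x_e)$. Every vector $x$ is the equilibrium of the input $D^{-1}\nabla E(x)$. Hence

$$\|x-z(s)\|_\infty\le\|s-D^{-1}\nabla E(x)\|_\infty.\tag{2}$$

The vector on the right generalizes the residual maintained by push.

Fix a sufficiently large power of two $Q=m^{O(1)}$. In particular, $Q\ge\max\{2m,m/\tau,4Ud(V)\}$, the function $E$ is $Q$-smooth, and each rule is $Q$-smooth and $1/Q$-strongly convex on $Z_e$. Fix a threshold $\theta\in[1/Q,Q]$ and define *capacities* $\kappa=\theta d$.

**Legal moves.** A *supply* is a vector $\sigma\ge0$ with $\|\sigma\|_1\le Q$. A *move* $y\ge0$ from $x$ leaves the *load*

$$\rho=\sigma-\nabla E(x+y)+\nabla E(x).$$

The move is *legal* for $(x,\sigma)$ if $\rho_v\ge\kappa_v$ whenever $y_v>0$. Define

$$B(y)=E(x+y)-E(x)-\langle\nabla E(x),y\rangle,\qquad \operatorname{gain}(y)=\langle\sigma-\kappa,y\rangle-B(y).$$

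Let $G_S(x,\sigma)$ be the largest gain of a move supported on $S$, and let $G=G_V$. The gradient of the gain is $\rho-\kappa$. The maximizer therefore has $\rho\le\kappa$ on $S$, with equality on its support, so it is legal. Note that $G$ is nonnegative and nondecreasing in $\sigma$.

**Lemma 3.2.** *Let $y$ be legal for $(x,\sigma)$, with load $\rho$.*

1. *We have $\rho\ge0$ and $\|\rho\|_1+\langle d,y\rangle=\|\sigma\|_1$. In particular, $\theta\, d(\operatorname{supp}y)\le\|\sigma\|_1$.*
2. *The move $y$ is legal for every larger supply. If $y'$ is legal for $(x+y,\rho)$, then $y+y'$ is legal for $(x,\sigma)$.*
3. *We have $\operatorname{gain}(y)\ge0$ and $G(x+y,\rho)\le G(x,\sigma)-\operatorname{gain}(y)$.*

Both lemmas are proved in Appendix A.

## 4 Limits of local repair

Consider a star with $n$ unit quadratic edges, center weight $n$ and leaf weights $1$. Changing the center's input by $\Delta=8\tau$ moves each leaf by $\Delta/3>2\tau$. Alternating the sign therefore forces $\Omega(d_i|\Delta|/\tau)$ writes per update. Without submodularity, polynomially more writes can be needed.

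**Theorem 4.1.** *For every non-submodular rule $\phi$, there is a $\gamma>0$ and an infinite family of polynomially bounded instances with the following properties. Each coupling is a quadratic edge or a positive multiple of $\phi$. Each instance has arbitrarily long oblivious update sequences, with $d_i|\Delta|\le\tau$ for every update, on which any algorithm must change $\Omega(m^\gamma)$ entries of $q$ per update on average. The bound holds in expectation for algorithms that are correct with probability $2/3$ at each time.*

For intuition, push on one node of a coupling. Shift invariance makes the reactions at its nodes sum to the applied force. Where submodularity fails, some reaction is negative, so the positive reactions sum to more than the applied force. We feed these into a heavier copy of the coupling and repeat. The amplified force finally moves a large star. Appendix B gives the proof.

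## 5 Repairing one batch

**Algorithm and invariant.** Put $F_j=\omega^j/(2Q^3)$. Algorithm 1 changes a global vector $x$ and is called only when $G(x,\sigma)\le F_j$. The load left by a recursive call is set aside and is not moved again. The two subroutines and the number $\Lambda=O(\log m)$ are specified in Lemmas 5.3 and 5.4.

**Algorithm 1** SPREAD

```
procedure SPREAD(j, σ)
  while j > 0 and ‖σ‖₁ > θ do
    run EXPLORE(x, σ, F_{j−1}/Λ)
    if it returns a set S then
      y ← SOLVE(x, σ, S)
      σ ← the load of y
      x ← x + y
    else (it returns a supply σ′)
      SPREAD(j − 1, a copy of σ′)
      σ ← σ − σ′
```

For a vector $\beta$, write $M(\beta)=\min\{m,\ |\operatorname{supp}\beta|+\|\beta\|_1/\theta\}$.

**Theorem 5.1.** *There is a $K=\log^{O(1)}m$, independent of $\theta$, with the following property. Given access to any $x\in\mathbb R^V$ and the nonzero entries of a vector $\beta$ with $\|\beta\|_1\le Q$, we can deterministically compute, in time $\widehat O(M(\beta))$, the changed coordinates of a vector $x'$ satisfying*

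$$\|D^{-1}(\nabla E(x')-\nabla E(x)-\beta)\|_\infty\le K\theta.$$

We call this operation *applying the batch $\beta$ to $x$*.

**Flows.** Add a ground node $\bot$ whose value is fixed at zero. Regard each term $\frac12d_vx_v^2$ as a quadratic edge $\{v,\bot\}$, called an *anchor*. In this section, couplings include anchors. Then $B(y)=\sum_eB_e(y_e)$, where

$$B_e(y)=\phi_e(x_e+y)-\phi_e(x_e)-\langle\nabla\phi_e(x_e),y\rangle$$

is again a submodular rule.

A *flow* $g$ assigns a vector $g_e\in Z_e$ to each coupling, and $\operatorname{out}_v(g)=\sum_{e\ni v}g_{e,v}$ is its net outflow at $v$. Its cost is $c(g)=\sum_ec_e(g_e)$, where $c_e=B_e^*$ is the convex conjugate. On $Z_e$, the function $c_e$ is nonnegative, vanishes at zero, and is $Q$-smooth and $1/Q$-strongly convex. We have

$$G_S(x,\sigma)=\min\{c(g):\ \sigma_v-\operatorname{out}_v(g)\le\kappa_v\text{ for all }v\in S\}.\tag{3}$$

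Fenchel's inequality gives "$\le$". Equality is attained by $g_e^*=\nabla B_e(y_e^*)$, where $y^*$ is the maximizing move. This flow uses only couplings that meet $S$.

**Proof overview.** Lemma 5.2 replaces a coupling by ordinary arcs. Lemma 5.3 uses these arcs to solve the problem on a known region, and Lemma 5.4 is the two-outcome search. In each call, the first outcome occurs $O(\omega\log m)$ times, because it lowers $G$. The second occurs $O(\log^2m)$ times, because it removes mass. The proofs appear in Appendix C.

A unit of flow on an arc $a\to b$ has net outflow $\chi_{ab}=\mathbf 1_a-\mathbf 1_b$.

**Lemma 5.2.** *There is an $A=O(\log m)$ with the following property. Given $e$ and $g\in Z_e$ with $\|g\|\le Q^{12}$, we can construct, in polylogarithmic time, at most $A/2$ arcs on the nodes of $e$. Their capacities and unit costs are polynomially bounded multiples of a common power of two $m^{-O(1)}$, and they satisfy:*

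1. *Every feasible arc flow $f$ with net outflow $h$ has $c_e(g+h/A)-c_e(g)\le\operatorname{cost}(f)/A$.*
2. *Every $h\in Z_e$ with $\|h\|_1\le Q^{12}$ is the net outflow of a feasible arc flow of cost at most $c_e(g+h)-c_e(g)+Q^{-12}$.*

*If $g=0$, the unit costs are nonnegative.*

Let $\operatorname{size}(S)$ count the couplings that meet $S$. It is at most $\min\{m,2d(S)\}$.

**Lemma 5.3 (SOLVE).** *Given $x$, a supply $\sigma$ and a set $S\subseteq V$, we can find, in time $\widehat O(\operatorname{size}(S))$, a legal move supported on $S$ with gain at least $G_S(x,\sigma)-Q^{-5}$.*

**Lemma 5.4 (EXPLORE).** *There is a $\Lambda=O(\log m)$ with the following property. Given $x$, a supply with $\|\sigma\|_1\ge\theta$, and $F\in[Q^{-4},Q^2]$, we can find one of the following in time $\widehat O(M(\sigma))$:*

1. *a set $S$ with $\operatorname{size}(S)=O(M(\sigma))$ and $G_S(x,\sigma)>F$;*
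2. *a supply $\sigma'\le\sigma$ with $\|\sigma'\|_1\ge\|\sigma\|_1/(4A)$ and $G(x,\sigma')\le\Lambda F$.*

## 6 Worst-case updates

**Algorithm and invariant.** Keep a vector $b$, initially $Ds$. After an update at $i$, move $b_i$ toward $d_is_i$ in steps of exactly $\theta$ until $|b_i-d_is_i|<\theta$. Call each step a *tick*. Let $z^t$ be the equilibrium of the input $D^{-1}b$ after tick $t$.

A *tracker* starts from a read-only base vector and receives ticks. It answers queries for coordinates of $z^t$, and at each tick it may raise *alarms* at some nodes. Whenever node $v$ gets an alarm, we query it and write the answer to $q_v$.

**Theorem 6.1.** *Fix $r$ and $\varepsilon>0$. On polynomially bounded instances with submodular rules, a deterministic algorithm maintains $\|q-z(s)\|_\infty\le\tau$ after $O(m^{1+\varepsilon})$ initialization time. An update $(i,\Delta)$ takes worst-case time*

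$$O\!\left(m^\varepsilon\Big(1+\frac{d_i|\Delta|}{\tau}\Big)\right).$$

*The first $T$ updates take total time $O\big(T+m^\varepsilon\sum_{t\le T}d_{i_t}|\Delta_t|/\tau\big)$.*

**Proof overview.** Each batch adds error, so we derive every estimate through only a constant number of batches. Put $\xi=\lceil1/\varepsilon\rceil$ and $\delta=(\xi+2)K\theta$. A vector has *depth $k$* at a tick if it was obtained from zero by applying at most $k$ batches that sum to the value of $b$ at that tick. By (2) and Theorem 5.1, a vector of depth $\xi+2$ at tick $t$ is within $\delta$ of $z^t$.

**Lemma 6.2.** *For $1\le j\le\xi+1$, there is a level-$j$ tracker that starts in constant time from any base of depth $\xi+2-j$. It accepts $3\omega^j$ ticks, or arbitrarily many if $j=\xi+1$. Each tick and query takes $\widehat O(1)$ worst-case time, and answers have error at most $\delta$. If $v$ gets no alarm during the ticks in $(t,t']$, then*

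$$|z_v^{t'}-z_v^t|\le(3^j-1)\delta.$$

Appendix D proves the lemma and the theorem. Combining Theorems 4.1 and 6.1 gives the dichotomy.

**Corollary 6.3.** *Let $\Gamma$ be any set of rules of bounded arity that contains the quadratic edge and is closed under positive scaling. Polynomially bounded instances over $\Gamma$ can be maintained in total update time $O(T+m^\varepsilon\sum_td_{i_t}|\Delta_t|/\tau)$ for every $\varepsilon>0$ if and only if every rule in $\Gamma$ is submodular.*

## 7 Conclusion

Among the convex extensions of the FJ model considered here, submodularity decides whether repair can cost almost linear time in the variation of the input. Linearity and fast residual decay are unnecessary. Our algorithm inherits the large overheads of almost-linear-time flow algorithms, and a simple algorithm with polylogarithmic overhead remains open. We also leave open couplings of unbounded arity. The lower bound connects scalar coordinates freely, so it does not classify vector models in which every coupling must act on whole vectors.

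## References

- R. Andersen, F. Chung, K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.
- Anonymous. Graph propagation under node-value updates. Submission to ICLR 2027, 2026.
- K. Axiotis, A. Karczmarz, A. Mukherjee, P. Sankowski, A. Vladu. Decomposable submodular function minimization via maximum flow. *ICML*, 2021.
- K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.
- K. Bhawalkar, S. Gollapudi, K. Munagala. Coevolutionary opinion formation games. *STOC*, 2013.
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- L. Chen, R. Peng, D. Wang. $\ell_2$-norm flow diffusion in near-linear time. *FOCS*, 2021.
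- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- L. Chen, R. Kyng, Y. P. Liu, S. Meierhans, M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, s-t shortest path, and minimum-cost flow. *STOC*, 2024. arXiv:2311.18295.
- M. Crandall, L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 1980.
- N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. Preprint, 2013.
- K. Fountoulakis, D. Wang, S. Yang. $p$-norm flow diffusion for local graph clustering. *ICML*, 2020.
- K. Fountoulakis, P. Li, S. Yang. Local hyper-flow diffusion. *NeurIPS*, 2021.
- L. Levine, Y. Peres. Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. *Potential Analysis*, 2009.
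- R.-H. Li, Q. Xu, Y. Yang, J. Zhou. Nearly optimal personalized PageRank computation. arXiv:2610.06959, 2026.
- D. Nanongkai, T. Saranurak, C. Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. *FOCS*, 2017.
- M. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Information Processing Letters*, 1981.
- D. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Z. Wei, M. Yang. A simple active-set method for PageRank-based local graph clustering. arXiv:2608.16339, 2026.
- H. Zhang, P. Lofgren, A. Goel. Approximate personalized PageRank on dynamic graphs. *KDD*, 2016.
- Y. Zheng, H. Wang, Z. Wei, J. Liu, S. Wang. Instant graph neural networks for dynamic graphs. *KDD*, 2022.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

The equilibrium $z(s)$ is the unique minimizer of $E_s(z)=E(z)-\langle Ds,z\rangle$. Let $s\le s'$ have equilibria $z,z'$. Submodularity gives

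$$E_s(z\wedge z')+E_{s'}(z\vee z')\le E_s(z)+E_{s'}(z').$$

Uniqueness then gives $z\le z'$. Also $z(s+t\mathbf 1)=z(s)+t\mathbf 1$, and the first claim follows. Since $z(0)=0$, inputs in $[-U,U]^V$ have their equilibria in the same cube.

Replace $\phi_e$ by $\phi_e^\mu(x)+\frac\mu2\|\Pi x\|^2$, where $\Pi$ projects onto $Z_e$. The envelope $\phi_e^\mu$ is a $1/\mu$-smooth rule. Its gradient is $(x-y)/\mu$, where $y$ is the proximal point. To see that it is submodular, take the proximal points $y,y'$ of $x,x'$ and use $y\vee y'$ and $y\wedge y'$ as candidates for $x\vee x'$ and $x\wedge x'$. This works because both $\phi_e$ and $(a,b)\mapsto(a-b)^2$ are submodular. The added term is a sum of quadratic edges and is $\mu$-strongly convex on $Z_e$.

On $[-U,U]^e$, the subgradients of $\phi_e$ have norm at most some $L=m^{O(1)}$. Hence $\phi_e-\mu L^2/2\le\phi_e^\mu\le\phi_e$ there. The old and new objectives thus differ by at most $\nu=m\mu(L^2+rU^2)$ on a cube containing both minimizers. Both objectives are $1$-strongly convex, so the minimizers are within $\sqrt{2\nu}$. Some $\mu=m^{-O(1)}$ makes this at most $\tau/2$. ∎

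### A.2 Proof of Lemma 3.2

By submodularity, $\partial_vE$ is nonincreasing in every coordinate other than $v$. Thus $\rho_v\ge\sigma_v$ when $y_v=0$, while $\rho_v\ge\kappa_v$ when $y_v>0$. Shift invariance gives $\sum_v\partial_vE(x)=\langle d,x\rangle$. These facts prove part 1.

A larger supply leaves a larger load. After $y'$, the load at $v$ is at least $\kappa_v$ if $y'_v>0$, and at least $\rho_v$ otherwise. This proves part 2.

Concavity gives $\operatorname{gain}(y)\ge\langle\rho-\kappa,y\rangle\ge0$. Expanding the definitions, the gain of $y'$ for $(x+y,\rho)$ equals $\operatorname{gain}(y+y')-\operatorname{gain}(y)$. Maximizing over $y'\ge0$ proves part 3. ∎

## B Proof for Section 4

### B.1 Proof of Theorem 4.1

**An amplifier.** Let $\phi$ have arity $r$. Since $\phi^\mu\to\phi$ pointwise as $\mu\to0$, some $\phi^\mu$ is not submodular. Let $J$ be its proximal map. This map is $1$-Lipschitz and satisfies

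$$x-J(x)=\mu\nabla\phi^\mu(x)\in\mu\,\partial\phi(J(x)).$$

In particular, it preserves coordinate sums.

Suppose that all off-diagonal derivatives of $J$ were nonnegative almost everywhere. Then $\partial_a\phi^\mu$ would be nonincreasing in every other coordinate, making $\phi^\mu$ submodular. So there is a point $p$ of differentiability at which some Jacobian column, say the first, has a negative entry. This column sums to $1$, so its positive entries sum to more than $1$. Let $X$ be their index set. There are constants $c\in(0,1)$ and $t_*>0$ with

$$(1+2c)t\le\Theta(t):=\sum_{a\in X}\big(J_a(p+t\mathbf 1_1)-J_a(p)\big)\le rt\qquad(0\le t\le t_*).\tag{4}$$

**The instance.** Choose a large constant integer $L$ and put $\lambda=1-1/L$. For $j=2,\dots,h$, create nodes $(j,1),\dots,(j,r)$ with the coupling $L^j\mu\phi$.

- If $a\notin X$, node $(j,a)$ has weight $L^j$.
- If $a\in X$, it has weight $L^{j-1}$ and a quadratic edge of weight $\lambda L^j$ to $(j+1,1)$.

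The node $(h+1,1)$ is a hub of weight $2n$, where $n=L^{h+1}$. Unit quadratic edges join it to $n$ leaves of weight $1$. For $L\ge r+2$, all weights are at least the degrees, and $m=\Theta(n)$.

Give each layer the values $J(p)$ and the subgradient $L^j(p-J(p))$. Give the hub and leaves the value $J_1(p)$. Define $s$ so that the optimality conditions of (1) hold. The total force at a node of layer $j$ is $O(L^j)$, so $\|s\|_\infty=O(L)=O(1)$.

**A second equilibrium.** We now change only the input of $i=(2,1)$. Let $y_j$ be the displacement of layer $j$ and $u_j$ that of node $(j,1)$. Let $L^jt_j$ be the additional force on $(j,1)$ from the preceding layer, or from the input change when $j=2$. Since $L^{j-1}+\lambda L^j=L^j$, the optimality conditions in the layers hold provided that

$$y_j=J(p+t_j\mathbf 1_1+\lambda u_{j+1}\mathbf 1_X)-J(p),\qquad Lt_{j+1}=\lambda\sum_{a\in X}(y_{j,a}-u_{j+1}).\tag{5}$$

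The conditions on the star hold if $u_{h+1}=2t_{h+1}/5$ and each leaf moves by $t_{h+1}/5$.

Set $t_{h+1}=t_*L^{-h}$. We solve (5) backward, maintaining $|u_j|\le2t_j$ and $0<t_j\le Lt_{j+1}$. Given $t_{j+1}$ and $u_{j+1}$, put $w=Lt_{j+1}\le t_*$. Define $y_j$ as a function of $t_j$ by the first equation. The right side of the second equation is then continuous in $t_j$, and it differs from $\lambda\Theta(t_j)$ by at most $2r|u_{j+1}|\le4rw/L$.

By (4), for large $L$ this right side is at most $w$ at $t_j=w/(2r)$ and at least $w$ at $t_j=w/(1+c)$. Some $t_j$ between these values solves (5). For large $L$ we also have

$$|u_j|\le t_j+2\sqrt r\,w/L\le2t_j,$$

which completes the induction. Moreover, $L^jt_j\le L^{j+1}t_{j+1}/(1+c)$.

**The updates.** Put $\tau=t_{h+1}/20$ and $\gamma=\log_L(1+c)$. The input change $\Delta_0$ at $i$ is bounded by a constant, and

$$d_i\Delta_0=L^2t_2\le(1+c)^{1-h}\,n\,t_{h+1}=O(\tau n^{1-\gamma}).$$

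The instance is polynomially bounded, with $U=O(1)$. Split $\Delta_0$ into $O(n^{1-\gamma})$ updates with $d_i|\Delta|\le\tau$. Apply them, undo them, and repeat. Each pass moves every leaf by $4\tau$. If $q$ is correct at both ends of a pass, all $n$ leaf entries must have changed. This event has probability at least $1/3$, which proves the theorem. ∎

## C Proofs for Section 5

We use two published results.

**Fact C.1 (van den Brand et al., 2023).** *Minimum-cost flow on $N$ arcs, with integer data bounded by $N^{O(1)}$, can be solved exactly and deterministically in time $N^{1+o(1)}$.*

**Fact C.2 (min-ratio cycle solver; Chen et al., 2024, Section 3).** *Let a multigraph grow by insertions to at most $N$ arcs. Each arc has a stored length $\bar\ell_a>0$ and gradient $\bar\gamma_a$, with $\bar\ell_a,1/\bar\ell_a,|\bar\gamma_a|\le N^{O(1)}$. For some $\eta=N^{-o(1)}\le1/32$, a deterministic data structure implicitly maintains a circulation $f$, which is zero initially and on newly inserted arcs. Each step does one of the following:*

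- *It certifies that no nonzero circulation $P$ has $\langle\bar\gamma,P\rangle\le-\frac12\sum_a\bar\ell_a|P_a|$.*
- *It adds to $f$ a circulation $P$ with $\langle\bar\gamma,P\rangle=-16\eta^2$ and $\sum_a\bar\ell_a|P_a|\le\eta$.*

*It then reports some arcs with their flows, and the stored values of these arcs may be changed. Every other arc satisfies $\bar\ell_a|f_a-\bar f_a|\le\eta$, where $\bar f_a$ is its flow when last reported or inserted. The total time for $t$ steps, including reports and changes, is $(N+t)N^{o(1)}$.*

Here the solver's quality, step-size and accuracy parameters are set to $16\eta$, $16\eta^2$ and $\eta$. When applying either fact, we pad the network to at least $m^\varepsilon$ arcs with disjoint dummy arcs. Numbers polynomial in $m$ are then polynomial in the network size, and $\widehat O$ absorbs the padding.

### C.1 Proof of Lemma 5.2

Put $\gamma_{ab}(t)=c_e(g+t\chi_{ab})-c_e(g)$. We first show that every $h\in Z_e$ has a decomposition

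$$h=\sum_{a\ne b}t_{ab}\chi_{ab},\qquad 0\le t_{ab}\le\|h\|_1,\qquad\sum_{a\ne b}\gamma_{ab}(t_{ab})\le c_e(g+h)-c_e(g).\tag{6}$$

Choose $w$ with $\nabla B_e(w)=g$. Then $H(y)=B_e(w+y)-B_e(w)-\langle g,y\rangle$ is a submodular rule, and

$$H^*(h)=c_e(g+h)-c_e(g)-\langle w,h\rangle.$$

Define the finite convex functions $\pi_{ab}(u)=\min\{H(y):y_a-y_b\ge u\}$. Given $y$, let $y^{ab}$ attain $\pi_{ab}(y_a-y_b)$, shifted so that $y_a^{ab}=y_a$. Then $y_b^{ab}\le y_b$, and therefore

$$y=\bigvee_a\bigwedge_{b\ne a}y^{ab}.$$

A nonnegative submodular function is subadditive under both $\vee$ and $\wedge$. Hence $H(y)\le\sum_{a\ne b}\pi_{ab}(y_a-y_b)$. Taking conjugates and applying Fenchel duality gives

$$H^*(h)\ge\min\Big\{\sum_{a\ne b}\pi_{ab}^*(t_{ab}):\ \sum_{a\ne b}t_{ab}\chi_{ab}=h\Big\}.$$

Here $\pi_{ab}^*(t)=\infty$ for $t<0$. For $t\ge0$ it equals $H^*(t\chi_{ab})$, which is nondecreasing in $t$. We may thus cancel cycles in a minimizer, after which $t_{ab}\le\|h\|_1$. Adding $\langle w,h\rangle$ to both sides proves (6).

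Fix a sufficiently small power of two $\nu=m^{-O(1)}$. For each ordered pair $a\ne b$ and each power of two $t\in[\nu,Q^{12}]$, create an arc $a\to b$ of capacity $2t$. Its unit cost is a multiple of $\nu$ in $[\gamma_{ab}(t)/t,\ \gamma_{ab}(t)/t+2\nu]$. Evaluating $c_e$ to this precision is a convex problem in constant dimension with polynomial conditioning. The ellipsoid method solves it in polylogarithmic time. Let $A$ be twice the number of arcs created for arity $r$.

For part 1, index the arcs by $k$ and write $h/A=\sum_k\frac2A\cdot\frac{f_k}2\chi_k$. Convexity and $f_k/2\le t_k$ give

$$c_e(g+h/A)-c_e(g)\le\frac2A\sum_k\gamma_k(f_k/2)\le\frac1A\sum_kf_k\frac{\gamma_k(t_k)}{t_k}\le\frac{\operatorname{cost}(f)}A.$$

For part 2, route each $t_{ab}\ge\nu$ from (6) on an arc with $t\le t_{ab}\le2t$. Route smaller positive amounts on the smallest arc. By convexity in the first case and smoothness in the second, the unit cost is at most $\gamma_{ab}(t_{ab})/t_{ab}+O(Q\nu)$. The total excess is $O(Q^{13}\nu)\le Q^{-12}$.

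Finally, if $g=0$, then $\gamma_{ab}\ge0$. ∎

### C.2 Proof of Lemma 5.3

Let $y^*$ and $g^*$ be the optimizers in (3). We use only couplings that meet $S$. Start with the feasible flow $g$ that sends $\sigma_v$ along the anchor of each $v\in S$. Its cost is at most $Q^2$.

In one iteration, build the arcs of Lemma 5.2 at $g$. Find a cheapest feasible arc flow whose net outflows $h$ satisfy

$$\operatorname{out}_v(h)\ge\sigma_v-\kappa_v-\operatorname{out}_v(g)\qquad(v\in S),$$

with the right sides rounded down to multiples of $Q^{-12}$. After merging the nodes outside $S$, this is an instance of Fact C.1. Replace $g$ by $g+h/A$.

The new flow is a convex combination of $g$ and $g+h$, so no constraint in (3) is ever violated by more than $Q^{-12}$. The choice $h=g^*-g$ is feasible. Lemma 5.2 therefore gives

$$c(g+h/A)-G_S\le(1-1/A)(c(g)-G_S)+Q^{-11}/A.$$

Inductively $c(g)\le2Q^2$, so strong convexity keeps all norms in the range required by that lemma. After $O(A\log m)$ iterations, $c(g)\le G_S+2Q^{-11}$.

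Strong convexity also gives

$$c(g)\ge G_S+\langle y^*,\operatorname{out}(g)-\operatorname{out}(g^*)\rangle+\|g-g^*\|^2/(2Q).$$

The constraints are tight for $g^*$ on the support of $y^*$, and $\|y^*\|_1\le Q$ by Lemma 3.2. The inner product is thus at least $-Q^{-11}$, and $\|g-g^*\|\le3Q^{-5}$.

Let $\tilde y_v$ be the anchor flow at $v$ divided by $d_v$. The optimal anchor flow is $d_vy_v^*$, so $\|\tilde y-y^*\|\le3Q^{-5}$. Return

$$y=(\tilde y-3Q^{-4}\mathbf 1)^+.$$

If $y_v>0$, then $y_v^*>0$, so $y^*$ leaves load $\kappa_v$ at $v$. Passing to $\tilde y$ lowers this load by at most $3Q^{-4}$. Subtracting $3Q^{-4}\mathbf 1$ raises it by $3Q^{-4}d_v$. Taking positive parts raises only other coordinates, which cannot lower it. Hence $y$ is legal.

Finally, $y-y^*$ is supported where the gradient of the gain at $y^*$ vanishes, and $\|y-y^*\|_\infty\le6Q^{-4}$. By smoothness, the loss in gain is at most $18Q^{-6}\le Q^{-5}$. ∎

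### C.3 Proof of Lemma 5.4

**The network.** Put $R=\|\sigma\|_1$. We grow a set $S\subseteq V$, initially empty, and a network with a source and a sink. Every arc except the return arc has an interval $[l_a,u_a]$.

- Each $v\in\operatorname{supp}\sigma$ has an arc from the source with interval $[0,\sigma_v]$.
- Each coupling that meets $S$ contributes its arcs from Lemma 5.2 at $g=0$. Their intervals are $[0,\min\{\text{capacity},R\}]$.
- Each node of $V\cup\{\bot\}$ that is present has a *sink arc*. Its interval is $[\kappa_v,2\kappa_v]$ if $v\in S$ and $[0,R]$ otherwise.
- A *return arc*, indexed by $0$, goes from the sink to the source.

Only coupling arcs have nonzero unit costs. These lie in $[0,C]$ for some $1\le C=m^{O(1)}$. Choose $N=O(A\,M(\sigma))$ to bound the number of arcs whenever $\theta\,d(S)\le R$.

**The potential.** Fix $\zeta=m^{-O(1)}$ and $\Lambda_0=\ln(1+Q/\zeta)$ such that $68NC\Lambda_0\zeta\le Q^{-6}$ for all possible $N$. Define

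$$\psi(t)=\int_t^R\frac{dw}{w^++\zeta},\qquad p_a(t)=\psi(t-l_a)+\psi(u_a-t),$$

$$\Psi(f)=\frac NF\operatorname{cost}(f)+\sum_{a\ne0}p_a(f_a)+\frac{13N}R(R-f_0).$$

Inside an interval of width at most $R$, we have $0\le p_a\le2\Lambda_0$. At distance $w$ outside it, $p_a\ge w/\zeta-w/R\ge w/(2\zeta)$.

Let $\mathrm{viol}$ be the total distance of the arc flows from their intervals. Since $\operatorname{cost}(f)\ge-C\,\mathrm{viol}$ and $NC/F\le1/(4\zeta)$, every circulation with $f_0\le R$ satisfies

$$\Psi(f)\ge\frac{\mathrm{viol}}{4\zeta},\qquad\Psi(f)\ge\frac NF\operatorname{cost}(f).\tag{7}$$

**The procedure.** Run Fact C.2 with gradients $\partial_a\Psi$ and lengths

$$\ell_0=N/R,\qquad\ell_a=|\psi'(f_a-l_a)|+|\psi'(u_a-f_a)|,$$

refreshing them at each report. These values and the inverse lengths are polynomially bounded.

When the sink arc of $v\in V\setminus S$ is reported with flow at least $\kappa_v$, add $v$ to $S$. Change the interval of that arc before refreshing it, and insert the new arcs. Stop when a step returns a certificate or when the return arc is reported with $f_0\ge R/2$.

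**Invariants and time.** During a step, $\bar\ell_a|f_a-\bar f_a|\le2\eta$. Each denominator $t^++\zeta$ therefore differs from its stored value by a fraction at most $2\eta$. The true gradient and length of arc $a$ are thus within $4\eta\bar\ell_a$ of their stored values. Each successful step lowers $\Psi$ by at least $16\eta^2-4\eta^2=12\eta^2$.

The same drift bound gives $f_0\le2R/3$ throughout. It also keeps the sink flow of each $v\in V\setminus S$ at most

$$\kappa_v+2\eta(\kappa_v+\zeta)\le2\kappa_v.$$

Hence an arc lies in its interval whenever it is inserted or its interval is changed. Each such event raises $\Psi$ by at most $2\Lambda_0$.

While there are at most $N$ arcs, the initial potential and all increases total at most $13N+4N\Lambda_0\le17N\Lambda_0$. By (7),

$$\mathrm{viol}\le Q^{-6}/C,\qquad\operatorname{cost}(f)\le17\Lambda_0F.\tag{8}$$

The sink flows sum to $f_0$. Just before $v$ joins $S$, we therefore have

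$$\theta\,d(S\cup\{v\})\le2R/3+\mathrm{viol}\le R.$$

By induction, there are never more than $N$ arcs, and all intervals have width at most $R$. There are $O(N\Lambda_0/\eta^2)$ steps. This gives the claimed size and time bounds.

**A certificate implies $G_S>F$.** Suppose that $G_S\le F$. By (3) and Lemma 5.2, some feasible flow on the coupling arcs has cost at most $F+Q^{-11}$ and leaves load $\sigma_v-\operatorname{out}_v\le\kappa_v$ at every $v\in S$.

Among nonnegative flows below this one that satisfy these constraints, take one with the smallest total arc flow. It is acyclic. Moreover, a node with outgoing flow lies in $S$ and has load exactly $\kappa_v$. Otherwise we could reduce the flow slightly along a maximal path from that node. All loads, including the load of $\bot$, are therefore nonnegative, and they sum to $R$. Acyclicity then bounds each arc flow by $R$.

Extend this flow to a circulation $f^*$ by saturating the source arcs and placing the loads on the sink arcs. Then $f_0^*=R$. All intervals are respected, except possibly the lower ends on the sink arcs of $S$.

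Decompose $f^*-f$ into simple cycles that agree with it in sign. Let $P$ be the sum of the cycles that use the return arc. Then $P_0=R-f_0\ge R/3$, and $f+P$ lies coordinatewise between $f$ and $f^*$. Each selected cycle enters the sink along a sink arc and leaves along the return arc. Hence $P\ge0$ on sink arcs.

It follows that $P_a>0$ implies $P_a\le u_a-f_a$, and $P_a<0$ implies $|P_a|\le f_a-l_a$. In the first case,

$$p_a'(f_a)P_a=-\ell_aP_a+2|\psi'(u_a-f_a)|P_a\le-\ell_a|P_a|+2.$$

The second case gives the same bound. Unit costs are nonnegative, so

$$\operatorname{cost}(P)\le\operatorname{cost}(f^*)+C\,\mathrm{viol}\le2F.$$

Combining these estimates,

$$\langle\nabla\Psi,P\rangle\le4N-\sum_{a\ne0}\ell_a|P_a|-\frac{13N}RP_0\le-\sum_a\ell_a|P_a|.$$

In terms of the stored values, $\langle\bar\gamma,P\rangle\le-(1-8\eta)\sum_a\bar\ell_a|P_a|$. This rules out a certificate. If a certificate is returned, we may therefore output $S$.

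**Routing half the mass gives a cheap supply.** Suppose that $f_0\ge R/2$. Clip the source and coupling flows to their intervals and divide them by $A$. Let $\sigma'$ be the resulting source flows and $g$ the resulting net flow on the couplings. Then $0\le\sigma'\le\sigma$, and

$$\|\sigma'\|_1\ge(R/2-\mathrm{viol})/A\ge R/(4A).$$

By (8) and Lemma 5.2, $c(g)\le18\Lambda_0F$. Each sink flow at a node of $V$ is at most $2\kappa_v$ plus its violation. Conservation and $A\ge2$ thus give

$$\sum_{v\in V}\big(\sigma_v'-\operatorname{out}_v(g)-\kappa_v\big)^+\le2\,\mathrm{viol}.$$

The move $y$ attaining $G(x,\sigma')$ has $\|y\|_\infty\le Q$ by Lemma 3.2. Fenchel's inequality now yields

$$G(x,\sigma')\le\langle\operatorname{out}(g),y\rangle-B(y)+2Q\,\mathrm{viol}\le c(g)+F\le19\Lambda_0F.$$

Output $\sigma'$ and take $\Lambda=19\Lambda_0$. ∎

### C.4 Proof of Theorem 5.1

We show by induction that if $G(x,\sigma)\le F_j$, then SPREAD$(j,\sigma)$ makes a legal move whose load is at most $K_j\kappa$.

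For $j=0$, moving one coordinate and using smoothness gives

$$G(x,\sigma)\ge\frac{((\sigma_v-\kappa_v)^+)^2}{2Q}.$$

Hence $\sigma_v\le\kappa_v+1/Q\le2\kappa_v$, and we take $K_0=2$.

Now let $j\ge1$ with $F_{j-1}<Q^2$. The parameter $F=F_{j-1}/\Lambda$ lies in the range of Lemma 5.4. By that lemma, each recursive call meets its precondition. By Lemma 3.2 and monotonicity in $\sigma$, neither $G(x,\sigma)$ nor $\|\sigma\|_1$ increases from one iteration to the next.

An iteration of the first kind lowers $G$ by at least $F-Q^{-5}\ge F/2$, so there are at most $2\Lambda\omega$ of them. An iteration of the second kind multiplies $\|\sigma\|_1$ by at most $1-1/(4A)$, so there are at most $I=O(A\log Q)$ of them.

At all times, the total load is the current supply plus the nonnegative loads set aside. The accumulated move is therefore legal by part 2 of Lemma 3.2. Its final load is at most $(IK_{j-1}+1)\kappa$, which defines $K_j$.

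Every supply has $G(x,\sigma)\le\|\sigma\|^2/2\le Q^2$. The least $j$ with $F_j\ge Q^2$ is a constant. Starting at this $j$, both $K=K_j$ and the total number of calls are polylogarithmic.

Each supply that arises is bounded by the total load at that time. This load has mass at most that of the original supply $\sigma$. Its support lies within $\operatorname{supp}\sigma$ and the couplings that meet the support of the accumulated move. By part 1 of Lemma 3.2, every supply that arises has $M$-value $O(M(\sigma))$. The total time is thus $\widehat O(M(\sigma))$.

For a signed batch, first spread $\beta^+$. Then spread $(-\beta)^+$ in the reflected system, whose rules $\phi_e(-\,\cdot)$ are also submodular. The remaining discrepancy is the difference of two loads, each between $0$ and $K\theta d$. ∎

## D Proofs for Section 6

### D.1 Proof of Lemma 6.2

Store each derived vector as a balanced search tree of the coordinates in which it differs from its base. Depths are constant, so reading a coordinate takes $O(\log m)$ time. The net change of $b$ over $k$ ticks has $M$-value at most $\min\{m,2k\}$. Each $b_v$ stays in $[-d_vU,d_vU]$, so the change has $\ell_1$-norm at most $Q$.

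**Level 1.** After each tick, apply all ticks received so far to the base as one batch. This takes $\widehat O(\omega)=\widehat O(1)$ time. Use the result to answer queries, and raise alarms where it differs from the previous result. Without an alarm the answer at $v$ is unchanged, so $z_v$ drifts by at most $2\delta$.

**Level $j+1$.** Let $x$ be the base, and number ticks from the tracker's start. Put $p=\omega^j$, and let block $k$ consist of the ticks in $(kp,(k+1)p]$. For each $k\ge0$, run a job with three stages.

1. During block $k$, compute $x^k$ by applying the first $kp$ ticks to $x$ as one batch. Then raise alarms at all nodes where $x^k$ and $x$ differ. Spread this work evenly over the block.
2. During block $k+1$, run a level-$j$ tracker with base $x^k$. Feed it the ticks of blocks $k$ and $k+1$ at double speed, ignoring its alarms.
3. During block $k+2$, this tracker is *live*. It receives each tick immediately, answers all queries, and has its alarms forwarded.

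A separate level-$j$ tracker with base $x$ is live during blocks $0$ and $1$. The batch for stage 1 is formed by adding one stored block to the preceding batch.

Each subordinate tracker has a base of the required depth and receives at most $3\omega^j$ ticks. Stage 1 costs $\widehat O(\omega^{j+1})$ below the top level. At the top level it costs $\widehat O(m)$ regardless of $k$, and $p\ge m$. In both cases the cost per tick is $\widehat O(1)$. Each tick also causes at most three subordinate ticks. There are constantly many levels, so the time bound follows.

Suppose that $v$ gets no alarm in $(t,t']$. Over a part of this interval inside one block, the live tracker's guarantee bounds the drift by $(3^j-1)\delta$. If the interval contains no whole block, it has at most two such parts, and we are done.

Otherwise, let $k$ and $k'$ be its first and last whole blocks. Their stage-1 jobs raised no alarm at $v$, so $x_v^k=x_v=x_v^{k'}$. Therefore

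$$|z_v^{kp}-z_v^{k'p}|\le2\delta.$$

The remaining intervals $(t,kp]$ and $(k'p,t']$ meet at most three blocks in total. The drift is at most $2\delta+3(3^j-1)\delta=(3^{j+1}-1)\delta$. ∎

### D.2 Proof of Theorem 6.1

Apply the batch $Ds$ to the zero vector, which takes $\widehat O(m)$ time. Copy the result to $q$ and use it as the base of a level-$(\xi+1)$ tracker.

Each entry $q_v$ has error at most $\delta$ when written. By Lemma 6.2, its error remains at most $3^{\xi+1}\delta$ until it is next written. At the end of an update, $\|D^{-1}b-s\|_\infty\le\theta$. Lemma 3.1 therefore bounds the error relative to the original equilibrium by

$$\tau/2+\theta+3^{\xi+1}(\xi+2)K\theta.$$

Choose $\theta=\Theta(\tau/K)$ so that this is at most $\tau$. For large $m$ this choice satisfies $\theta\ge1/Q$.

Each tick lowers $|b_i-d_is_i|$ by $\theta$. One update therefore produces at most $1+d_i|\Delta|/\theta$ ticks, and the first $T$ updates produce at most $\sum_{t\le T}d_{i_t}|\Delta_t|/\theta$. A tick, including the writes it triggers, takes $\widehat O(1)$ worst-case time. All other work is constant per update. Dividing $\varepsilon$ by an absolute constant gives the stated bounds. ∎
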